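# Data-independent convergence of a modified Newton method for a quadratic vector equation arising in Markovian binary trees

Claude

*Autonomous unpublished manuscript*

Let the equation $x=a+B(x\otimes x)$ have $n$ unknowns, nonnegative coefficients and a positive minimal solution. We show that the $m$-step modified Newton method, started from zero in exact arithmetic, converges monotonically without any irreducibility or nonsingularity assumption. Once $\delta_k\le1$, its $k$th iterate lies between the minimal solutions for the vectors $(1-\delta_k)a$ and $a$, where $\delta_k\le C(n,m)\gamma_m^{2k}$. The constants are explicit and independent of $a$ and $B$, and the rate $\gamma_m^2$ is optimal. We also obtain a global error bound of order $m+1$ in the nonsingular case and the exact rate of convergence in the singular case.

## 1. Introduction

This paper is concerned with the equation
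$$x=a+B(x\otimes x),\tag{1}$$
where $a\in\mathbb R^n$ and $B\in\mathbb R^{n\times n^2}$ are nonnegative. Write $B(x\otimes x)=b(x,x)$, where $b(u,v)_i=\sum_{j,l}b_{ijl}u_jv_l$ and $b_{ijl}=b_{ilj}\ge0$, and put
$$f(x)=a+b(x,x),\qquad F(x)=x-f(x),\qquad J(x)=2b(x,\cdot).$$
If $e=(1,\dots,1)^T$ solves (1), the minimal nonnegative solution $x^*$ is the extinction probability of a Markovian binary tree (MBT) [1]. We do not require this. *Throughout, we assume only that (1) has a nonnegative solution and that $x^*>0$.* Zero components of $x^*$ can be found and deleted beforehand [4, 8]. Inequalities are componentwise, and arithmetic is exact.

The depth and order algorithms [1] converge linearly. Newton's method for (1) is studied in [2, 4], the Perron iteration in [3], and a Newton–Shamanskii variant in [6]. He, Huang and Deng [5] consider a modified Newton method that uses each Jacobian $m$ times. Their main theorem states that it converges monotonically for a supercritical MBT when $F'(x^*)$ is a nonsingular irreducible $M$-matrix. It does not bound the number of iterations.

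More is known for Newton's method itself, which converges whenever $x^*>0$ [8, 9]. Esparza, Kiefer and Luttenberger [9] prove that, after an unspecified initial phase, $n2^n$ iterations suffice for each further correct bit, and that $2^{n-1}$ can be necessary. Stewart, Etessami and Yannakakis [10] give explicit bounds for a variant that treats the strongly connected components one at a time. For probabilistic systems with $0<x^*<e$, bounds linear in the bit length of the data are proved in [11]. All these bounds depend on the coefficients, as any bound on $x^*-x_k$ must (Example 3).

We show that this dependence comes entirely from the sensitivity of the solution. Let $x^*(t)$ be the minimal solution of $x=ta+b(x,x)$. Define
$$\gamma_0=1,\qquad \gamma_{p+1}=\gamma_p-\tfrac12\gamma_p^2,\qquad \gamma=\gamma_m,$$
$$\eta_k=\min\bigl\{(m+1)^{-k},\ \exp(2n^2/\gamma^2)\,\gamma^{2k}\bigr\},\qquad \delta_k=4^{n+1}\eta_k.\tag{2}$$
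Under our standing assumption alone, Theorem 2 gives all the conclusions of the main theorem of [5] and adds
$$x^*(1-\delta_k)\le x_k\le x^*\qquad\text{whenever }\delta_k\le1 .$$
The rate $\gamma^2$ cannot be improved. As far as we know, this estimate is new even for Newton's method, where $m=1$ and $\gamma^2=1/4$. Theorem 3 then determines the exact rate of convergence when $F'(x^*)$ is singular. For quadratic systems it closes the gap in [9]: the worst case is exactly $2^{n-1}$ iterations per bit.

The argument is motivated by the fact that Newton iterates sum the weights of trees of bounded Strahler number [12, 13]. The rate $(m+1)^{-k}$ in (2) extends the familiar doubling of the number of correct power series coefficients [14]. The rate $4^{-k}$ is suggested by the Strahler number of a uniform binary tree with $N$ leaves, which is about $\log_4N$ [15]. Our main step, Lemma 3, proves this faster rate uniformly over all coefficients.

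Section 2 studies the function $x^*(t)$. Section 3 contains the convergence theorems, and Section 4 gives examples showing their sharpness.

## 2. Theoretical analysis of the solution

The vectors $f^k(0)$ increase and are bounded by every $z\ge0$ with $f(z)\le z$. Therefore, for any equation of the form (1),
$$z\ge0,\ F(z)\ge0\quad\Longrightarrow\quad x^*\text{ exists and }x^*\le z.\tag{3}$$
With $ta$ in place of $a$, these vectors are polynomials in $t$ whose coefficients are nonnegative and increase with $k$. Thus $x^*(t)$ is a power series on $[0,1]$ with nonnegative coefficients and no constant term. In particular, it is convex, and $0<x^*(t)\le tx^*$ for $0<t\le1$. Put
$$A=J(x^*),\qquad V(t)=t\,\frac{d}{dt}x^*(t).$$
For $0<t<1$ we have $V(t)\ge x^*(t)$ and
$$V(t)=ta+2b(x^*(t),V(t)).\tag{4}$$

Suppose that $0\le x\le x^*$ and $r=-F(x)\ge0$. Then $d=x^*-x$ satisfies $d=r+b(x^*+x,d)$, so
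$$(I-A)d+b(d,d)=r,\qquad d\ge\tfrac12Ad.\tag{5}$$

**Definition 1.** Draw an edge $i\to j$ if $b_{ijl}>0$ for some $l$, or equivalently if $A_{ij}>0$. The strongly connected components of this graph are called *classes*. A class $C$ is *nonlinear* if $b_{ijl}>0$ for some $i,j,l\in C$, and *linear* otherwise. It is *critical* if the spectral radius $\rho(A_{CC})$ equals $1$.

Let $D$ be the largest number of nonlinear classes met by a path, and $\kappa_i$ the largest number of critical classes met by a path starting at $i$. Let $\alpha\in(0,1]$ be the smallest positive number among the $a_i/x_i^*$ and the $b_{ijl}x_j^*x_l^*/x_i^*$.

Part (a) of the next theorem is known, and estimates of the type (c) appear in [9, 10]. We prove them in the form needed here.

**Theorem 1.**

(a) *We have $\rho(A)\le1$, and no linear class is critical.*

(b) *For $0<t<1$ we have $\rho(J(x^*(t)))<1$ and*
$$V(t)\le\frac{2^n}{1-t}\,x^*(t),\qquad tV'(t)\le\frac{4^n}{1-t}\,V(t).$$

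(c) *For $0<\delta\le1$,*
$$x^*-x^*(1-\delta)\le(2/\alpha^2)^n\,\delta^{1/2^D}x^*.$$
*Moreover, for a fixed equation, $x_i^*-x_i^*(1-\delta)=O(\delta^{1/2^{\kappa_i}})$.*

**Proof.** (a) Suppose that $Av=\rho v$ with $\rho>1$ and $0\ne v\ge0$. For small $s>0$, the vector $z=x^*-sv$ is nonnegative, and $f(z)=x^*-s\rho v+s^2b(v,v)\le z$ on the support of $v$. Off the support, $f(z)_i\le x_i^*=z_i$. This contradicts (3).

Let $C$ be linear, and let $z$ be $x^*$ with its components in $C$ replaced by zero. Then
$$(I-A_{CC})x_C^*=f(z)_C\ge0.\tag{6}$$
The right side is nonzero, since otherwise $f(z)\le z$, contrary to (3). Multiplying (6) by a positive left Perron vector of $A_{CC}$ gives $\rho(A_{CC})<1$.

(b) The first assertion follows from $J(x^*(t))\le tA$. Put $y=x^*(t)$, $\ell_i=V_i(t)/y_i\ge1$ and $\tau=t/(1-t)$. By convexity, $x_i^*\ge y_i(1+\ell_i/\tau)$.

Let $\theta\ge1$. Call $j$ *low* if $\ell_j\le\theta/2$ and *high* if $\ell_j>\theta+\tau$. We claim that if every index is low or high, then no index is high.

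Suppose otherwise, and put $v_j=y_j\max\{\ell_j-\theta,0\}$, so that $v\ne0$. By (4) and the equation for $y$,
$$y_i(\ell_i-\theta)=ta_i(1-\theta)+\sum_{j,l}b_{ijl}y_jy_l(\ell_j+\ell_l-\theta).\tag{7}$$
If $j$ and $l$ are low, then $\ell_j+\ell_l-\theta\le0$. If $j$ is high, then
$$v_jx_l^*\ge y_jy_l(\ell_j-\theta)(1+\ell_l/\tau)>y_jy_l(\ell_j+\ell_l-\theta),$$
and the symmetric inequality holds if $l$ is high. When $i$ is high, the sum in (7) has a positive term, which must involve a high index. Hence
$$(Av)_i=\sum_{j,l}b_{ijl}(v_jx_l^*+x_j^*v_l)>v_i$$
on the support of $v$. This gives $\rho(A)>1$, and the claim is proved.

Order the indices so that $\ell_1\le\dots\le\ell_n$. The claim with $\theta=1$ gives $\ell_1\le1+\tau=1/(1-t)$. With $\theta=2\ell_j$ it gives $\ell_{j+1}\le2\ell_j+\tau$. Thus $\ell_n\le2^n/(1-t)$, which is the first inequality.

Now fix $t_0\in(t,1)$ and consider the system
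$$x=t_0a+b(x,x),\qquad W=t_0a+2b(x,W).$$
It has the form (1) with $2n$ unknowns. If its constant term is multiplied by $s\in(0,1]$, its minimal solution is $(x^*(st_0),V(st_0))>0$, by (4) and $\rho(J(x^*(st_0)))<1$. The first inequality, applied at $s=t/t_0$, gives $tV'(t)\le4^nV(t)/(1-t/t_0)$. Let $t_0\to1$.

(c) Rescale the variables so that $x^*=e$. Then all positive $a_i$, $b_{ijl}$ and $A_{ij}/2$ are at least $\alpha$, and $a+Ae\le2e$. The vector $d=e-x^*(1-\delta)$ satisfies (5) with $r=\delta a$.

Take a class $C$ with $\nu$ elements. Let $Z=\max_{i\in C}d_i$, and let $\zeta$ be the maximum of $\delta$ and of all $d_j$ with $j\notin C$ reachable from $C$. Let $\rho=\rho(A_{CC})$, and let $\pi$ be a left Perron vector of $A_{CC}$ with largest entry $1$. Following paths in $C$ and using $\pi^TA_{CC}\le\pi^T$ and $d\ge Ad/2$, we get
$$\pi_i\ge\alpha^{\nu-1},\qquad d_i\ge\alpha^{\nu-1}Z\qquad(i\in C).$$
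The identity in (5) gives
$$(1-\rho)\,\pi^Td_C+\pi^Tb(d,d)_C\le2\zeta\,\pi^Te.$$

If $C$ is nonlinear, the second term shows that $\alpha^{3\nu}Z^2\le2\nu\zeta$. Hence $Z\le(2/\alpha^2)^\nu\zeta^{1/2}$.

If $\rho<1$, the first term shows that $Z\le2\alpha^{-\nu}\zeta/(1-\rho)$. For linear $C$, the right side of (6) has an entry at least $\alpha$, so $1-\rho\ge\alpha^\nu/\nu$. Hence $Z\le(2/\alpha^2)^\nu\zeta$.

Both assertions follow by induction over the classes, beginning with those that reach no other class. For the second, use $Z=O(\zeta^{1/2})$ on critical classes and $Z=O(\zeta)$ on the others. ∎

## 3. The modified Newton method

For $m\ge2$ and $x_0=0$, the method of [5] is
$$\begin{aligned}\tilde x_{k,1}&=x_k+F'(x_k)^{-1}F(x_k),\\ \tilde x_{k,p+1}&=\tilde x_{k,p}-F'(x_k)^{-1}F(\tilde x_{k,p}),\qquad1\le p\le m-1,\\ x_{k+1}&=\tilde x_{k,m}.\end{aligned}\tag{8}$$
We write $r_k=-F(x_k)$, $d_k=x^*-x_k$ and $G_k=F'(x_k)^{-1}$, and omit $k$ within a single iteration. Define
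$$u_0=0,\qquad u_{p+1}=G\bigl(r+b(u_p,u_p)\bigr)\quad(p\ge0).\tag{9}$$

**Remark 1.** Since $F(x+u)=-r+F'(x)u-b(u,u)$, the second line of (8) maps $x+u$ to $x+G(r+b(u,u))$. This expression is even in $u$. Hence
$$\tilde x_{k,1}=x_k-u_1,\qquad\tilde x_{k,p}=x_k+u_p\ \ (2\le p\le m),\qquad x_{k+1}=x_k+u_m .$$
Thus (8) produces the Newton–Shamanskii iterates. C.-H. Guo [7] made an observation of this kind for Riccati equations. We use $x_{k+1}=x_k+u_m$ as the definition for $m=1$ as well, and this is Newton's method.

**Remark 2.** An equation $Mx=a+b(x,x)$ with a nonsingular $M$-matrix $M$ takes the form (1) after multiplication by $M^{-1}$, and the iterates do not change. Our results therefore cover the equations of [4] with $x^*>0$. They also cover the quadratic systems of [9] with a positive least solution, where $M$ has this property by [9, Theorem 4.1].

We shall use the identities $d=G(r+b(d,d))$ and, for $p\ge1$,
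$$\begin{aligned}d-u_p&=Gb(d+u_{p-1},\,d-u_{p-1}),\\ -F(x+u_p)&=b(u_p+u_{p-1},\,u_p-u_{p-1})=F'(x)(u_{p+1}-u_p).\end{aligned}\tag{10}$$

Call $x$ *admissible* if $0\le x\le x^*$, $F(x)\le0$, and $x_i<x_i^*$ for every $i$ in a nonlinear class. The zero vector is admissible.

**Lemma 1.** *If $x$ is admissible, then $\rho(J(x))<1$, $0=u_0\le u_1\le\dots\le d$, and every $x+u_p$ is admissible.*

**Proof.** We have $0\le J(x)\le A$. On a nonlinear class, $J(x)_{CC}$ differs from the irreducible matrix $A_{CC}$. By Theorem 1(a), all diagonal blocks of $J(x)$ therefore have spectral radius less than $1$. Hence $G=\sum_{j\ge0}J(x)^j\ge I$.

Induction in (10) gives $u_{p-1}\le u_p\le d$ and $F(x+u_p)\le0$. If $d-u_{p-1}$ is positive on a nonlinear class $C$, then $d-u_p\ge b(d,d-u_{p-1})$ is nonzero on $C$. The inequality in (5) then makes it positive on all of $C$. ∎

**Lemma 2.** *Let $0\le x\le z$, $\rho(J(x))<1$ and $z^+=z-F'(x)^{-1}F(z)$. If $x\le x'$, $z\le z'\le z''$ and $z''\ge f(z')+J(x')(z''-z')$, then $z^+\le z''$.*

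**Proof.** Since $f(z')\ge f(z)+J(x)(z'-z)$ and $J(x')\ge J(x)$, we have $z''\ge f(z)+J(x)(z''-z)$. The vector $z^+$ satisfies this relation with equality. Thus $(I-J(x))(z''-z^+)\ge0$, and the inverse of $I-J(x)$ is nonnegative. ∎

Applied to each step $x+u_p\mapsto x+u_{p+1}$, Lemma 2 shows that increasing $a$ increases all the iterates $x_k$, provided that both equations are solvable and the starting point is admissible for both.

The next lemma is the key estimate. In a suitable norm, each iteration reduces the residual by the factor $\gamma^2$, up to an error. The errors are controlled by the increments of $n^2$ monotone quantities lying in $[0,1]$.

**Lemma 3.** *Suppose that $\rho(A)<1$, and let $G_*=(I-A)^{-1}$. For the iterates started at zero,*
$$d_k\le G_*r_k\le\eta_kG_*a\qquad(k\ge0).$$

**Proof.** The first inequality follows from (5). Fix a vector $\omega>0$, and put $\pi^T=\omega^TG_*>0$ and $N_k=\pi^Tr_k$. Since $r_0=a$ and $\omega$ is arbitrary, it suffices to prove $N_k\le\eta_kN_0$.

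As $J(x_k)\le A$, the vectors $\mu_k^T=\pi^TF'(x_k)$ are nonnegative. In iteration $k$, by (9) and (10),
$$N_k=\mu_k^Tu_1,\qquad N_{k+1}=\mu_k^T(u_{m+1}-u_m),\qquad\mu_{k+1}^T=\mu_k^T-\pi^TJ(u_m).\tag{11}$$

*Step 1: the factor $1/(m+1)$.* Replace $r$ by $\theta r$ in (9), keeping $G$ fixed. By induction, $u_{p+1}-u_p$ is a polynomial in $\theta$ with nonnegative coefficients that is divisible by $\theta^{p+1}$. Let a dot denote the derivative at $\theta=1$. Then
$$(m+1)(u_{m+1}-u_m)\le\dot u_{m+1}-\dot u_m,\qquad F'(x_k)\dot u_{m+1}=r+J(u_m)\dot u_m.$$
By (11), $(m+1)N_{k+1}\le N_k-\mu_{k+1}^T\dot u_m\le N_k$.

*Step 2: reduction to one coordinate.* The entry $G_{ls}$ is the total weight of the paths from $l$ to $s$, where the edge weights are the entries of $J(x_k)$. Fix an index $j$ and put
$$g_l=\frac{G_{lj}}{G_{jj}},\qquad G^{(j)}_{ls}=G_{ls}-\frac{G_{lj}G_{js}}{G_{jj}},\qquad c=(Gb(g,g))_j.$$
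Splitting paths at their first visit to $j$ shows that $G^{(j)}_{ls}$ is the total weight of the paths from $l$ to $s$ that avoid $j$. In particular, $G^{(j)}\ge0$.

Write $u_\infty=d$. For $0\le p\le\infty$ we have $u_p=G\varphi_p$, where $\varphi_0=0$, $\varphi_p=r+b(u_{p-1},u_{p-1})$ and $\varphi_\infty=r+b(d,d)$. Hence
$$u_p=\xi_pg+w_p,\qquad\xi_p=(u_p)_j,\qquad w_p=G^{(j)}\varphi_p.$$
The numbers $E_p=(Gb(2\xi_pg+w_p,w_p))_j$ are nondecreasing for $0\le p\le\infty$, with $E_0=0$. They satisfy
$$\xi_{p+1}=\xi_1+E_p+c\xi_p^2,\qquad\xi_\infty=\xi_1+E_\infty+c\xi_\infty^2 .$$
The second equation gives $c(\xi_1+E_\infty)=c\xi_\infty(1-c\xi_\infty)\le1/4$. The first then gives $2c\xi_{p+1}\le\frac12+\frac12(2c\xi_p)^2$, so $2c\xi_p\le1-\gamma_p$ by induction. Since $1-(\gamma_p+\gamma_{p-1})/2=(\gamma_p/\gamma_{p-1})^2$, subtracting consecutive equations yields
$$\xi_{p+1}-\xi_p\le(\gamma_p/\gamma_{p-1})^2(\xi_p-\xi_{p-1})+E_p-E_{p-1}.$$
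Iterating, we obtain $\xi_{m+1}-\xi_m\le\gamma^2\xi_1+E_m$. Because $2\xi_mg+w_m\le2u_m$, it follows that
$$(u_{m+1}-u_m)_j\le\gamma^2(u_1)_j+\bigl(GJ(u_m)G^{(j)}\varphi_m\bigr)_j.\tag{12}$$

*Step 3: summing the errors.* Put $\Pi^k_{js}=(G_k)_{js}/(G_k)_{jj}$. This is the total weight of the paths from $j$ to $s$ that do not return to $j$.

Expand $\Pi^{k+1}_{js}$ using $J(x_{k+1})=J(x_k)+J(u_m)$. The terms with no factor from $J(u_m)$ sum to $\Pi^k_{js}$. Those with exactly one such factor sum to $\sum_{i,l}\Pi^k_{ji}J(u_m)_{il}G^{(j)}_{ls}$. All other terms are nonnegative, so
$$0\le\bigl(GJ(u_m)G^{(j)}\bigr)_{js}\le G_{jj}\bigl(\Pi^{k+1}_{js}-\Pi^k_{js}\bigr).\tag{13}$$

From $\pi^T=\mu_k^TG$ and $G^{(j)}\ge0$ we get
$$(\mu_k)_jG_{jj}\le\pi_j,\qquad\pi_j\Pi^k_{js}\le\pi_s .$$
Consequently the sequence
$$\Psi_k=\sum_{j,s}\frac{\pi_j\Pi^k_{js}}{\pi_s}$$
is nondecreasing and lies in $[0,n^2]$. Also, by (11),
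$$\pi^T\varphi_m=\mu_k^Tu_m\ge2\pi^Tb(u_m,u_m)\ge2(\pi^T\varphi_m-N_k).$$
Thus $\pi_s(\varphi_m)_s\le\pi^T\varphi_m\le2N_k$ for every $s$.

Multiply (12) by $(\mu_k)_j$, sum over $j$, and use (13). The result is
$$N_{k+1}\le\gamma^2N_k+\sum_{j,s}\pi_j\bigl(\Pi^{k+1}_{js}-\Pi^k_{js}\bigr)(\varphi_m)_s\le\bigl(\gamma^2+2(\Psi_{k+1}-\Psi_k)\bigr)N_k .$$
Multiplying these inequalities gives $N_k\le\gamma^{2k}\exp(2n^2/\gamma^2)N_0$. Together with Step 1, this proves the lemma. ∎

**Theorem 2.** *Suppose that (1) has a positive minimal nonnegative solution $x^*$. Let $m\ge1$, $x_0=0$, and let $\delta_k$ be given by (2). Then the iteration is well defined, and the following statements hold, those on $\tilde x_{k,p}$ for $m\ge2$.*

(a) *$F(x_k)\le0$ and $F(\tilde x_{k,p})\le0$ for $1\le p\le m$.*

(b) *$x_k\le x_{k+1}\le x^*$ and $\tilde x_{k,1}\le x_k\le\tilde x_{k,2}\le\dots\le\tilde x_{k,m}=x_{k+1}$.*

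(c) *$\lim_{k\to\infty}x_k=x^*$.*

(d) *If $\delta_k\le1$, then $x^*(1-\delta_k)\le x_k\le x^*$.*

(e) *Suppose that the equation $x=(1+\sigma)a+b(x,x)$ has a nonnegative solution, where $0<\sigma\le1$. If $\delta_k\le\sigma$, then*
$$0\le x^*-x_{k+j}\le2^{-(m+1)^j}x^*\qquad(j\ge0).$$

**Proof.** Parts (a) and (b) follow from Lemma 1, Remark 1 and $F(x-u_1)=-2r-b(u_1,u_1)$. Since $x_{k+1}\ge x_k+r_k=f(x_k)$, we have $x_k\ge f^k(0)$, which gives (c).

(d) Put $t_0=1-\delta_k$, $t_1=1-\delta_k/2$ and $\Lambda=2\cdot4^n/\delta_k=1/(2\eta_k)$. By Theorem 1(b), Lemma 3 applies to the equation with $t_1a$ in place of $a$. By Lemma 2, its $k$th iterate is at most $x_k$. In view of (4), this gives
$$x_k\ge x^*(t_1)-\eta_kV(t_1).\tag{14}$$
For $0<t\le t_1$, Theorem 1(b) gives $tV'(t)\le\Lambda V(t)$, so $V(t)\ge(t/t_1)^\Lambda V(t_1)$. Moreover,
$$(t_0/t_1)^\Lambda\le(1-\delta_k/2)^\Lambda\le\exp(-4^n)<\tfrac12.$$
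Therefore
$$x^*(t_1)-x^*(t_0)=\int_{t_0}^{t_1}V(t)\,\frac{dt}t\ge\frac{1-(t_0/t_1)^\Lambda}{\Lambda}\,V(t_1)\ge\eta_kV(t_1).$$
Combined with (14), this gives $x_k\ge x^*(t_0)$.

(e) Apply Theorem 1(b) to the equation with $(1+\sigma)a$ at $t=1/(1+\sigma)$, where $1-t\ge\sigma/2$. It shows that $\rho(A)<1$ and that $V=V(1)=G_*a$ satisfies
$$V\le2^{n+1}x^*/\sigma,\qquad V'(1)\le2\cdot4^nV/\sigma.$$
Differentiating (4) gives $V'(1)=V+2G_*b(V,V)$, so $G_*b(V,V)\le4^nV/\sigma$. By Lemma 3,
$$w:=G_*\bigl(r_k+4\eta_k^2b(V,V)\bigr)\le\eta_k(1+\delta_k/\sigma)V\le2\eta_kV .$$
Hence $F(x^*+w)=(I-A)w-b(w,w)\ge r_k$. By (3), the equation with $\hat a=a+r_k$ has a minimal solution $\hat x^*$, and $x^*\le\hat x^*\le x^*+w$.

Run the method for this equation from the admissible point $\hat x_k=x_k$, and mark its quantities with hats. Then $\hat r_k=2r_k$ and
$$\hat d_k\le d_k+w\le3\eta_kV\le3\cdot2^{-(n+1)}x^*\le x^*.$$
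Also $F(x_k+\hat d_k/2)=b(\hat d_k,\hat d_k)/4\ge0$, so $d_k\le\hat d_k/2$ by (3). By Lemma 2, $x_l\le\hat x_l$ and hence $G_l\le\hat G_l$ for all $l\ge k$.

Suppose that $r\le\theta\hat r$ and $d\le\theta\hat d$ at some iteration, with $\theta\le1$. Induction in (9) and (10) gives
$$u_p\le\theta\hat u_p,\qquad u_{p+1}-u_p\le\theta^{p+1}(\hat u_{p+1}-\hat u_p),\qquad d-u_p\le\theta^{p+1}(\hat d-\hat u_p).$$
By (10), the two assumed inequalities then hold at the next iteration with $\theta^{m+1}$ in place of $\theta$. Starting from $\theta=1/2$, we obtain
$$d_{k+j}\le2^{-(m+1)^j}\hat d_{k+j}\le2^{-(m+1)^j}x^*. \qquad ∎$$

**Remark 3.** A number $\sigma$ as in (e) exists exactly when $F'(x^*)$ is nonsingular, so (e) covers the setting of [5]. Necessity was shown in the proof. Conversely, $F(x^*+sG_*e)>0$ for small $s>0$, and (3) applies.

For an MBT with $q=\max_ix_i^*<1$, one can take $\sigma=\bigl(\frac{1-q}{1+q}\bigr)^2$. Indeed, $z=(e+x^*)/2$ satisfies $F(z)=b(e-z,e-z)\ge\sigma b(z,z)$. Then (3), for the equation with $(1+\sigma)a$, applies to the vector $(1+\sigma)z$.

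We now estimate the error itself, using the parameters of Definition 1.

**Theorem 3.** *Under the assumptions of Theorem 2, the following statements hold.*

(a) *For all $k\ge0$, we have $x^*-x_k\le(2/\alpha^2)^n\,\delta_k^{1/2^D}x^*$.*

(b) *If $\kappa_i\ge1$, there are constants $c_1,c_2>0$, depending on the equation and on $m$, such that*
$$c_1\gamma^{k/2^{\kappa_i-1}}\le(x^*-x_k)_i\le c_2\gamma^{k/2^{\kappa_i-1}}\qquad(k\ge0).$$

**Proof.** Part (a) is trivial if $\delta_k>1$. Otherwise it follows from Theorems 1(c) and 2(d), as does the upper bound in (b).

For the lower bound, let $C$ be a critical class. Let $v$ be a positive right Perron vector of $A_{CC}$, extended by zeros and scaled so that $v\le x^*$. Then $Av\ge v$. For $\lambda>0$, the vectors
$$x'=x^*-\lambda v,\qquad z'=x^*-\lambda\gamma_pv,\qquad z''=x^*-\lambda\gamma_{p+1}v$$
satisfy
$$f(z')+J(x')(z''-z')=x^*-\lambda\gamma_{p+1}Av\le z''.$$
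By Lemma 2 and induction on $p$, the inequality $d_k\ge\lambda v$ implies $d_{k+1}\ge\gamma\lambda v$. Hence
$$d_k\ge\gamma^kv.\tag{15}$$

Below, $c$ denotes positive constants independent of $k$. The inequality in (5) gives
$$(d_k)_i\ge c\,(d_k)_j\qquad\text{if $j$ is reachable from $i$}.\tag{16}$$
Multiply the rows in $C$ of the identity in (5) by a left Perron vector $\pi$ of $A_{CC}$. Since $r_k\ge0$ and $\rho(A_{CC})=1$, we get
$$\sum_{i\in C,\ j\notin C}\pi_iA_{ij}(d_k)_j\le\pi^Tb(d_k,d_k)_C .$$
Using (16) on both sides, we obtain
$$(d_k)_i^2\ge c\,(d_k)_j\qquad\text{if $i\in C$ and $j\notin C$ is reachable from $C$}.\tag{17}$$

Now take a path from $i$ that meets $\kappa_i$ critical classes. Use (15) on the last of them, (17) on each of the others, and finally (16). This gives the lower bound. ∎

If $\kappa_i=0$, then Theorem 2(e) applies to the subsystem of indices reachable from $i$.

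For Newton's method, Theorem 3(a) gives $x^*-x_k\le\varepsilon x^*$, for $0<\varepsilon<1$, as soon as
$$k\ge2^{D-1}\Bigl(\log_2\frac1\varepsilon+n\log_2\frac2{\alpha^2}\Bigr)+8n^2.\tag{18}$$
Since $D\le n$, this replaces the factor $n2^n$ of [9] by $2^{n-1}$ and makes the initial phase explicit. For comparison, the bound of [10, Theorem 3] has the term $2^D\log_2(1/\varepsilon)$ for each nonlinear class separately, whereas (18) counts all iterations. The analysis in [10] allows rounding, which we do not treat.

## 4. Examples

All the following examples are MBTs and are analyzed exactly. We write $y_1,\dots,y_n$ for the unknowns. For $0<\delta<1$, let $K(n,\delta)$ be the least $k$ such that $x_k\ge x^*(1-\delta)$ for every equation (1) with $n$ unknowns and $x^*>0$.

**Example 1.** Let $y_i=1-\beta+\beta(e^Ty/n)^2$ for all $i$. For $\beta=1/2$,
$$x_k=(1-\gamma^k)e,\qquad x^*(1-\delta)=(1-\sqrt\delta)e.$$
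Thus $x_k\ge x^*(1-\delta)$ holds exactly when $\delta\ge\gamma^{2k}$, and the rate in Theorem 2(d) is optimal for every $n$ and $m$. For $1/2<\beta<1$, the MBT is irreducible and supercritical. Letting $\beta\downarrow1/2$ shows that no better data-independent rate holds even under the hypotheses of [5].

**Table 1.** The optimal reduction factor per iteration.

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\gamma_m$ | 0.5 | 0.375 | 0.3047 | 0.2583 | 0.2249 |
| $\gamma_m^{-2}$ | 4 | 7.11 | 10.77 | 14.99 | 19.77 |

**Example 2.** Let $y_1=1$ and $y_j=y_{j-1}^2$ for $2\le j\le n$. Each step $x+u_p\mapsto x+u_{p+1}$ makes at most one further component positive. Hence $(x_k)_n=0$ if $mk<n$, although $x^*(1-\delta)>0$.

Examples 1 and 2 give
$$K(n,\delta)\ge\max\Bigl\{\frac nm,\ \frac{\ln(1/\delta)}{2\ln(1/\gamma_m)}\Bigr\}.$$
Together with Theorem 2(d), this shows that, for fixed $m$,
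$$K(n,\delta)=\Theta\bigl(n+\ln(1/\delta)\bigr),\qquad K(n,\delta)=\frac{\ln(1/\delta)}{2\ln(1/\gamma_m)}+O(n^2).\tag{19}$$

**Example 3.** Let $y_1=\frac12+\frac12y_1^2$ and $y_2=\beta+(1-\beta)y_1y_2$, where $0<\beta<1$. Then $x^*=e$ and $(x_k)_1=1-\gamma^k$. The inequality $F(x_k)\le0$ gives $(x_k)_2\le\beta\gamma^{-k}$. For each fixed $k$, the error in the second component tends to $1$ as $\beta\to0$. Thus Theorem 2(d) cannot be replaced by a data-independent bound on $x^*-x_k$ that tends to zero.

**Example 4** (from [9]). Let $y_1=\frac12+\frac12y_1^2$ and $y_j=\frac14(y_{j-1}+y_j)^2$ for $2\le j\le n$. Then $x^*=e$, every class is critical, and $D=\kappa_n=n$. By Theorem 3(b), the error in the last component has the exact order $\gamma^{k/2^{n-1}}$. The factor $2^{D-1}$ in (18) is therefore optimal.

## 5. Conclusion

For every equation (1) with a positive minimal solution, the modified Newton method converges monotonically. The number of iterations after which its error is at most the effect of a relative perturbation $\delta$ of $a$ is bounded independently of the coefficients. For fixed $m$, formula (19) gives the worst-case order of this number and the exact coefficient of $\ln(1/\delta)$. We do not know whether the term $O(n^2)$ in (19) can be replaced by $O(n)$.
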